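# The Price of Hiding Individual Sales on a Data Market Platform with Many Small Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data platform model of Bo, Yang and Huang (2026), the optimal prices are functions of the data stock and can reveal every provider's sale. We ask how much profit the platform must give up to hide these sales. Providers are made $n$ times as frequent and their batches $n$ times smaller, while the Brownian noise in the stock stays fixed and is not seen by observers. Under regularity conditions covering the model's numerical example, the least loss among all policies that leak at most $\varepsilon$ in relative entropy about each sale is $(\mathcal K/\varepsilon+o(1))n^{-3}$. The constant $\mathcal K$ is explicit and proportional to the fourth moment of the batch size. When the provider arrival intensity is constant, the bound is attained without adding noise, by entering each batch in the books at an exponential rate. In that case a feedback version achieves pure differential privacy with loss $O(n^{-3})$, although the only masking noise is Gaussian. If the noise is made public and $\mathcal K>0$, the loss is at least of order $n^{-2}$.

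## 1 Introduction

A data platform buys records from people who care about privacy. The records are not the only sensitive objects in this trade. The decision to sell at a given price discloses a bound on the seller's privacy valuation, and that valuation may be correlated with what she wishes to conceal (cf. Ghosh and Roth (2011)). A platform that updates its public prices after each purchase may therefore expose its providers even if it never releases a record.

Bo, Yang and Huang (2026) model such a platform in continuous time. Its stock depreciates, jumps at each purchase and carries a Brownian measurement error. They show that the optimal acquisition and selling prices are feedback functions of the stock. In particular, the selling price is a constant multiple of product quality. Wherever quality is strictly increasing, the price path thus announces the time and size of every sale.

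The usual remedy is to add noise. Differential privacy was introduced by Dwork et al. (2006) and extended to running counts by Dwork et al. (2010) and Chan et al. (2011). Le Ny and Pappas (2014) treat linear filters, and Cummings et al. (2016) and Frongillo and Waggoner (2018) treat prices in prediction markets. The error of a private counter must grow with the length of the stream; see Henzinger et al. (2023) and the recent bounds of Bairaktari et al. (2026) and Harrison and Leeman (2026). These lower bounds concern counts that contain no hidden noise of their own.

Another line of work uses randomness that is already present. Bhaskar et al. (2011) do so for databases. In Kyle (1985), an insider hides behind Brownian order flow by trading gradually, and Nakamura (2026) studies the welfare effect of further privacy noise in that market. Bai et al. (2017) measure the stealth of an input to a linear Gaussian system by relative entropy. We borrow the idea of gradual camouflage from this literature. The exponential schedule used below is familiar from Almgren and Chriss (2000), and privacy through Cameron–Martin shifts appears in Hall et al. (2013). Our running account of privacy loss is related to the privacy filters of Rogers et al. (2016) and the Brownian mechanism of Whitehouse et al. (2022). To our knowledge, the least profit that a platform must sacrifice to hide its sales has not been determined.

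This paper determines it for a market with $n$ times as many providers, each $n$ times smaller. The volatility $\sigma>0$ and the privacy level $\varepsilon$ are fixed as $n\to\infty$. Under Assumption 2.1, we obtain three results.

1. If leakage is measured by relative entropy, the least loss over all policies, randomized or not, is $(\mathcal K/\varepsilon+o(1))n^{-3}$, with $\mathcal K$ given by (2.8). Arrival intensities may depend on the stock, and the profit need not be concave in it (Theorem 4.1).
2. If observers also see the Brownian motion and $\mathcal K>0$, the loss is at least of order $n^{-2}$. Any method whose guarantee does not use the secrecy of this noise is therefore worse by at least a factor of order $n$ (Theorem 4.2).
3. If the provider intensity is constant, $\mathcal K>0$ and $\varepsilon\le1$, pure $\varepsilon$-differential privacy costs order $\varepsilon^{-2}n^{-3}$ and requires no added noise (Theorem 5.1). Here we determine the order but not the constant.

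The third result is perhaps unexpected, because a Gaussian shift has an unbounded likelihood ratio. The platform avoids this by computing the observer's likelihood ratio and slowing down whenever it moves too far. All guarantees concern what the prices reveal. They give no protection against someone who can measure the stock exactly by other means.

Section 2 states the problem and expresses the profit loss as a tracking error. Section 3 constructs the booking policy, and Section 4 proves the matching lower bound. Section 5 treats pure differential privacy. Section 6 works out the exponential specification.

## 2 Problem Formulation

Fix $\rho,\delta,\sigma>0$ and an initial stock $x_0$. Let $\lambda^{\rm dp},\lambda^{\rm c}$ be the arrival intensities of providers and consumers, and let $\mu^{\rm dp},\mu^{\rm c}$ be the distribution functions of their valuations. Let $g$ be the quality function, $\Phi$ the operating cost and $\nu$ the batch law. Put $m_j=\int y^j\nu(dy)$ and $\Lambda=\sup\lambda^{\rm dp}$.

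The $n$-th market has three independent inputs. They are a Brownian motion $W$, common to all $n$, a uniform random seed $U$, and a Poisson measure $\mathcal N$ on $\mathbb R_+\times(0,\infty)\times(0,\Lambda]$ with intensity $n\,dt\,\nu(dy)\,dz$.

- **Data acquisition:** Given the acquisition price $p_t$, an atom $(t,y,z)$ of $\mathcal N$ is a *sale* if $z\le a_t:=\lambda^{\rm dp}(X_{t-})\mu^{\rm dp}(p_t)$. With $(T_k,Y_k)$ denoting the successive sales, the stock is
$$X_t=x_0-\delta\int_0^tX_s\,ds+\sigma W_t+\frac1n\sum_{T_k\le t}Y_k. \tag{2.1}$$

- **Data monetization:** Let $q_t$ be the selling price and $h(q)=q(1-\mu^{\rm c}(q))$. The expected profit is $J_n=\mathbb E\int_0^\infty e^{-\rho t}F(X_t,p_t,q_t)\,dt$, where
$$F(x,p,q)=\lambda^{\rm c}(x)g(x)h\big(q/g(x)\big)-m_1\lambda^{\rm dp}(x)\mu^{\rm dp}(p)p-\Phi(x).$$

For $n=1$ this is the model of Bo, Yang and Huang (2026). A *policy* specifies $(p_t,q_t)\in\mathbb R_+^2$ as a jointly measurable function of $t$, $U$, the path of $W$ up to $t$, and the sales strictly before $t$. The system is then solved one atom at a time.

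To describe what is learned about one provider, let $\mathbb P^{t,y}$ be the law of the market when an extra sale $(t,y)$ is inserted and the same policy is used. The past, including $a_t$, has the same law under $\mathbb P$ and $\mathbb P^{t,y}$. For any nonnegative measurable functional $\Xi(t,y)$ of the market, the Mecke equation (Last and Penrose (2017), Theorem 4.1) gives
$$\mathbb E\sum_k\Xi(T_k,Y_k)=n\int_0^\infty\!\!\int\mathbb E^{t,y}\big[a_t\,\Xi(t,y)\big]\,\nu(dy)\,dt. \tag{2.2}$$

Let $Q^t$ and $Q^{t,y}$ be the conditional laws of the whole price path given $X_{t-}$, under $\mathbb P$ and $\mathbb P^{t,y}$ respectively. Paths that agree almost everywhere are identified. The conditioning means that a provider is protected in whatever state she finds the market.

**Definition 2.1.** Each condition below is required almost surely, for all $t>0$ and all $y>0$ in the support of $\nu$. A policy is

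(i) *$\varepsilon$-KL-private* if ${\rm KL}(Q^{t,y}\|Q^t)\le\varepsilon$, where KL is relative entropy;

(ii) *$\sqrt{2\varepsilon}$-Gaussian private* if one Markov kernel maps $N(0,1)$ to $Q^t$ and $N(\sqrt{2\varepsilon},1)$ to $Q^{t,y}$ (cf. Dong et al. (2022));

(iii) *$\varepsilon$-differentially private* if $e^{-\varepsilon}Q^t\le Q^{t,y}\le e^{\varepsilon}Q^t$.

Condition (ii) implies (i) by data processing. Condition (iii) implies $(\varepsilon^2/2)$-KL-privacy (Bun and Steinke (2016)).

The *loss* $\mathcal L_n$ of a policy is the unconstrained optimal profit minus its own profit. We write $\Pi_n^{\rm KL}(\varepsilon)$, $\Pi_n^{\rm G}(\varepsilon)$ and $\Pi_n^{\rm DP}(\varepsilon)$ for the infimum of the loss over the three classes.

**Assumption 2.1.**

(i) The functions $\lambda^{\rm dp}$ and $g$ are positive, Lipschitz, bounded and bounded away from zero, and $g$ is $C^1$ outside a finite set. The functions $\lambda^{\rm c}\ge0$ and $\Phi$ are continuous with polynomial growth. The law $\nu$ on $(0,\infty)$ has all moments.

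(ii) For some $\hat q>0$, the function $h$ is nondecreasing on $[0,\hat q]$, nonincreasing on $[\hat q,\infty)$ and $C^2$ near $\hat q$.

(iii) The function $\mu^{\rm dp}$ is continuous with $\mu^{\rm dp}(0)=0$. The function $H(z):=\max_{p\ge0}\mu^{\rm dp}(p)(z-p)$ has a Lipschitz derivative and is $C^2$ outside a finite set.

**Remark 1.** Conditions (ii) and (iii) hold for exponential valuations and for valuations uniform on an interval starting at zero. Let $\hat p(z)$ be the smallest maximizer in (iii). Then $H(0)=0$ and $H'(z)=\mu^{\rm dp}(\hat p(z))\in[0,1]$.

Assumption 2.1 is in force throughout, and $C$ denotes constants independent of $n$. Set
$$\mathcal Av=\tfrac{\sigma^2}{2}v''-\delta xv',\qquad R=h(\hat q)\lambda^{\rm c}g-\Phi,\qquad \Delta_nv(x)=n\int\big(v(x+y/n)-v(x)\big)\nu(dy).$$
We first need estimates for the HJB equation that are uniform in $n$.

**Lemma 2.1.** *There are $V_n\in C^2(\mathbb R)$ and $d<\infty$ such that*
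$$\rho V_n=\mathcal AV_n+R+m_1\lambda^{\rm dp}H(z_n),\qquad z_n:=\Delta_nV_n/m_1, \tag{2.3}$$
*and $V_n,V_n',V_n'',z_n,z_n'$ are bounded by $C(1+|x|)^d$. Moreover, $V_n\to V$ in $C^2_{\rm loc}$ and $z_n\to V'$ in $C^1_{\rm loc}$, where $V$ is the unique $C^2$ solution of polynomial growth of*
$$\rho V=\mathcal AV+R+m_1\lambda^{\rm dp}H(V'). \tag{2.4}$$

*Proof. Step 1: existence.* Write $\langle x\rangle=1+|x|$. For even $j\ge2$, let $w=c+x^j$. Since $|\Delta_nw|\le C\langle x\rangle^{j-1}$, we can choose $c>0$ independently of $n$ so that
$$\mathcal Aw+\Lambda|\Delta_nw|+\Lambda m_1|w'|\le\rho w/2,\qquad -\mathcal Aw\le j\delta w. \tag{2.5}$$
Take $j$ and $M$ with $|R|\le M\rho w/2$. The Ornstein–Uhlenbeck resolvent $\mathcal R=(\rho+n\Lambda-\mathcal A)^{-1}$ is positive and maps continuous functions of polynomial growth into $C^2$. By (2.5), $\mathcal Rw\ge w/(\rho+n\Lambda+j\delta)$.

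Put $\mathcal Bv=n\Lambda v+m_1\lambda^{\rm dp}H(\Delta_nv/m_1)$. Then $\mathcal Bv-\mathcal B\tilde v=(n\Lambda+\theta\Delta_n)(v-\tilde v)$ for some $\theta(x)\in[0,\Lambda]$, and the operator in parentheses is positive. Hence $|v-\tilde v|\le w$ implies
$$|\mathcal R(\mathcal Bv-\mathcal B\tilde v)|\le\mathcal R(n\Lambda+\rho/2-\mathcal A)w=w-\tfrac\rho2\mathcal Rw .$$
So $v\mapsto\mathcal R(R+\mathcal Bv)$ is a contraction for the norm $\sup|v|/w$. Since $\mathcal B0=0$, it preserves the ball $\{|v|\le Mw\}$. Its fixed point $V_n$ solves (2.3).

*Step 2: derivatives.* For fixed $n$, equation (2.3) gives $|V_n''|\le C\langle x\rangle|V_n'|+C_n\langle x\rangle^j$. The mean value theorem and Gronwall's inequality on $[x,x+1/\langle x\rangle]$ show that $M_n:=\sup|V_n'|/\langle x\rangle^{j+1}$ is finite. Now
$$z_n(x)=\frac1{m_1}\int y\int_0^1V_n'(x+sy/n)\,ds\,\nu(dy), \tag{2.6}$$
so (2.3) yields $|V_n''|\le C(1+M_n)\langle x\rangle^{j+2}$. Taylor's formula with step $\eta/\langle x\rangle$, $0<\eta\le1$, gives $M_n\le C/\eta+C\eta(1+M_n)$. Choosing $\eta$ small bounds $M_n$ uniformly, and the stated bounds follow.

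*Step 3: convergence.* Every subsequence has a further subsequence converging in $C^1_{\rm loc}$ to some $V$. By (2.6), $z_n\to V'$ locally uniformly. Then (2.3) gives local uniform convergence of $V_n''$ and equation (2.4). Differentiating (2.6) gives $z_n'\to V''$ locally uniformly.

The difference $v$ of two solutions of (2.4) satisfies $\rho v\le\mathcal Av+\Lambda m_1|v'|$. Take $w$ of higher degree than the growth of $v$. By (2.5), $v-\eta w$ has no positive maximum for any $\eta>0$. Thus $v\le0$, and uniqueness follows by symmetry. ∎

Define
$$\pi_n^*(x)=\big(\hat p(z_n(x)),\,\hat qg(x)\big),\qquad a(x)=\lambda^{\rm dp}(x)H'(V'(x)).$$
Let $X^\infty$ solve $dX^\infty_t=(m_1a(X_t^\infty)-\delta X_t^\infty)\,dt+\sigma\,dW_t$ with $X_0^\infty=x_0$. The function $a$ is bounded and locally Lipschitz. By Girsanov's theorem, the law of $X_t^\infty$ is equivalent to Lebesgue measure for $t>0$.

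Under every policy,
$$|X_t|\le\bar X_t:=|x_0|+\Big|\sigma\int_0^te^{-\delta(t-s)}dW_s\Big|+\frac1n\int_{s\le t}y\,d\mathcal N .$$
We have $\mathbb E\sup_{s\le t}\bar X_s^j\le C(1+t)^j$ for every $j$. Summing over unit time intervals shows that every moment of
$$\Theta:=\sup_{t\ge0}e^{-\rho t/2}(1+\bar X_t)^{d'}$$
is bounded uniformly in $n$. Here $d'$ is fixed and exceeds the degrees of all polynomial bounds used below.

**Lemma 2.2.** *The optimal profit is $V_n(x_0)$, attained by $\pi_n^*(X_{t-})$. Every policy satisfies*
$$\mathcal L_n=\mathbb E\int_0^\infty e^{-\rho t}G_n(X_t,p_t,q_t)\,dt, \tag{2.7}$$
*where*
$$G_n(\cdot,p,q)=\lambda^{\rm c}g\big[h(\hat q)-h(q/g)\big]+m_1\lambda^{\rm dp}\big[H(z_n)-\mu^{\rm dp}(p)(z_n-p)\big].$$
*If $\mathcal L_n\to0$, then for every $T$, both $\sup_{t\le T}|X_t-X_t^\infty|$ and $\int_0^T|a_t-a(X_t^\infty)|\,dt$ tend to zero in probability.*

*Proof.* Itô's formula, (2.3) and the moment bounds give $V_n(x_0)=\mathbb E\int_0^\infty e^{-\rho t}(F+G_n)\,dt$. Both brackets in $G_n$ are nonnegative and vanish at $\pi_n^*$. This proves the first two claims.

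A nonnegative function $\varphi$ on $\mathbb R$ with Lipschitz derivative satisfies $(\varphi')^2\le2\,{\rm Lip}(\varphi')\,\varphi$. Applied to $\varphi(z)=H(z)-\mu^{\rm dp}(p)(z-p)$, this gives
$$\big|a_t-\lambda^{\rm dp}(X_t)H'(z_n(X_t))\big|^2\le CG_n(X_t,p_t,q_t)\quad\text{for a.e. }t.$$
By Lemma 2.1, $\int_0^T|a_t-a(X_t)|\,dt\to0$ in probability. The compensated jump term in (2.1) is a martingale with variance $O(1/n)$ on $[0,T]$. Localization and Gronwall's inequality complete the proof. ∎

If $g$ is strictly increasing near $X_{t-}$, the optimal selling price jumps at $t$ under $\mathbb P^{t,y}$ and almost surely does not under $\mathbb P$. The optimal policy then has infinite leakage.

Call $x$ *regular* if $g$ is $C^1$ near $x$, and either $H$ is $C^2$ near $V'(x)$ or $V''(x)=0$. A point with $V''\ne0$ is isolated in its level set of $V'$, so all but countably many points are regular. At regular points put
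$$\kappa=\kappa^{\rm c}+\kappa^{\rm dp},\qquad\kappa^{\rm c}=\frac{\hat q^2|h''(\hat q)|\,\lambda^{\rm c}(g')^2}{2g},\qquad\kappa^{\rm dp}=\frac{m_1}2\lambda^{\rm dp}H''(V')(V'')^2,$$
with $\kappa^{\rm dp}=0$ where $V''=0$. This function is continuous on the regular set and has polynomial growth. The constant in our results is
$$\mathcal K=\frac{m_4}{8\sigma^2}\,\mathbb E\int_0^\infty e^{-\rho t}\kappa(X_t^\infty)\,a(X_t^\infty)\,dt. \tag{2.8}$$
It is positive exactly when $\kappa a>0$ on a set of positive Lebesgue measure.

The next lemma shows that $\kappa$ is the cost of a unit of squared error in the stock. It also shows that nearly optimal prices can be decoded into an estimate of the stock.

**Lemma 2.3.** *We have $G_n(x,\pi_n^*(\hat x))\le C(1+|x|+|\hat x|)^C(x-\hat x)^2$ for all $x,\hat x$. Let $\bar x$ be regular and $\eta\in(0,1)$. There are a neighbourhood $O$ of $\bar x$ and, for large $n$, bounded Borel functions $\chi_n$ such that*
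$$G_n(x,\pi_n^*(\hat x))\le(\kappa(\bar x)+\eta)(x-\hat x)^2, \tag{2.9}$$
$$G_n(x,p,q)\ge(1-\eta)\kappa(\bar x)\big(x-\chi_n(p,q)\big)^2 \tag{2.10}$$
*for all $x,\hat x\in O$ and $(p,q)\in\mathbb R_+^2$.*

*Proof.* At the prices $\pi_n^*(\hat x)$, the two brackets in $G_n$ are
$$h(\hat q)-h\big(\hat qg(\hat x)/g(x)\big)\qquad\text{and}\qquad H(z)-H(\hat z)-H'(\hat z)(z-\hat z),$$
where $z=z_n(x)$ and $\hat z=z_n(\hat x)$. We have $h(\hat q)-h(q)\le C(q-\hat q)^2$ on $\mathbb R_+$, and $H'$ is Lipschitz. The global bound and (2.9) therefore follow from Lemma 2.1 and Taylor's formula.

For (2.10), let $O$ be a small compact interval centred at $\bar x$ and treat the two terms separately. A term whose coefficient $\kappa^{\rm c}(\bar x)$ or $\kappa^{\rm dp}(\bar x)$ vanishes is bounded below by zero.

If $\kappa^{\rm c}(\bar x)>0$, then $g$ is strictly monotone on $O$. Let $\chi^{\rm c}\in O$ minimize $|\hat qg(\chi^{\rm c})-q|$. For $x\in O$, the number $\hat qg(\chi^{\rm c})$ lies between $\hat qg(x)$ and $q$. Replacing $q$ by it can only decrease the first term, by Assumption 2.1(ii). Taylor's formula then bounds that term below by $(1-\eta)\kappa^{\rm c}(\bar x)(x-\chi^{\rm c})^2$.

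If $\kappa^{\rm dp}(\bar x)>0$, then $z_n$ is strictly monotone on $O$ for large $n$. The function $\varphi(z)=H(z)-\mu^{\rm dp}(p)(z-p)$ is nonnegative and strongly convex on $z_n(O)$. Let $z_n(\chi^{\rm dp})$ be its minimizer there. Then
$$\varphi(z_n(x))\ge\tfrac12\Big(\min_{z_n(O)}H''\Big)\big(z_n(x)-z_n(\chi^{\rm dp})\big)^2 .$$
So the second term is at least $(1-\eta)\kappa^{\rm dp}(\bar x)(x-\chi^{\rm dp})^2$ when $O$ is small and $n$ is large.

Let $\chi_n$ be the average of $\chi^{\rm c}$ and $\chi^{\rm dp}$ with weights proportional to $\kappa^{\rm c}(\bar x)$ and $\kappa^{\rm dp}(\bar x)$. Convexity of the square gives (2.10). ∎

## 3 Gradual Booking

A *booking policy* delays the entry of each batch into the stock on which prices are based. The unbooked balance $D^k$ of the $k$-th sale is zero before $T_k$ and then satisfies
$$D^k_{T_k}=Y_k/n,\qquad dD_t^k=-(\delta D_t^k+u_t^k)\,dt,$$
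where the booking rate $u^k\ge0$ keeps $D^k$ nonnegative. Put $D=\sum_kD^k$ and $u=\sum_ku^k$. The *book stock* $\hat X=X-D$ is continuous and satisfies
$$d\hat X_t=-\delta\hat X_t\,dt+\sigma\,dZ_t,\qquad dZ_t=dW_t+\sigma^{-1}u_t\,dt. \tag{3.1}$$
The platform posts $\pi_n^*(\hat X_t)$. Since $|\hat X_t|\le\bar X_t$, Lemmas 2.2 and 2.3 give
$$\mathcal L_n\le C\,\mathbb E\Big[\Theta\int_0^\infty e^{-\rho t/2}D_t^2\,dt\Big]. \tag{3.2}$$

*Exponential booking at level $\varepsilon$* is the choice
$$u_t^k=n^2\gamma(Y_k)D_t^k,\qquad\gamma(y):=4\sigma^2\varepsilon/y^2 .$$

**Lemma 3.1.** *Use exponential booking at level $\varepsilon$. Fix $n,t,y$ and condition on $W$ and the sales before $t$. The joint law of the prices and all later sales under $\mathbb P^{t,y}$ has relative entropy at most $\varepsilon+Cy^4/(\varepsilon n^3)$ with respect to that under $\mathbb P$. If $\lambda^{\rm dp}$ is constant, the policy is $\sqrt{2\varepsilon}$-Gaussian private.*

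*Proof.* Write $r=n^2\gamma(y)$. The balance of the inserted sale is $b_s=(y/n)e^{-(r+\delta)(s-t)}\mathbf 1_{s\ge t}$, so
$$\int b_s^2\,ds\le\frac{y^2}{2n^2r}=\frac{y^4}{8\sigma^2\varepsilon n^4},\qquad\frac{r^2}{2\sigma^2}\int b_s^2\,ds\le\varepsilon .$$
Under $\mathbb P^{t,y}$, set $\tilde W=W+(r/\sigma)\int_0^\cdot b_s\,ds$. Then $\tilde X=X-b$ solves (2.1) with driver $\tilde W$ and without the inserted sale. Hence the prices are the same function of $\tilde W$ and the other sales as they are, under $\mathbb P$, of $W$ and the sales.

The law of $\tilde W$ is a Cameron–Martin shift of Wiener measure of norm at most $\sqrt{2\varepsilon}$. It contributes at most $\varepsilon$ to the relative entropy. Given the driver, later sales have intensity $\ell_1=n\lambda^{\rm dp}(\tilde X_{s-}+b_s)\mu^{\rm dp}(p_s)$ in place of $\ell_0=n\lambda^{\rm dp}(\tilde X_{s-})\mu^{\rm dp}(p_s)$, with the same mark law. By the chain rule and the likelihood formula for point processes, they contribute
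$$\mathbb E^{t,y}\int_t^\infty\Big(\ell_1\log\frac{\ell_1}{\ell_0}-\ell_1+\ell_0\Big)ds\le\mathbb E^{t,y}\int_t^\infty\frac{(\ell_1-\ell_0)^2}{\ell_0}\,ds\le Cn\int b_s^2\,ds .$$
The integrands are zero when $\mu^{\rm dp}(p_s)=0$. This proves the first claim.

If $\lambda^{\rm dp}$ is constant, the prices and later sales are one fixed function of $(\tilde W,\mathcal N)$ or of $(W,\mathcal N)$. The two laws are thus images of a Gaussian shift of size at most $\sqrt{2\varepsilon}$. This property survives averaging over the common law of the past given $X_{t-}$. ∎

**Lemma 3.2.** *Exponential booking at level $\varepsilon$ satisfies $\limsup_n n^3\mathcal L_n\le\mathcal K/\varepsilon$.*

*Proof.* Write $G_n(X_t,\pi_n^*(\hat X_t))=c_n(t)D_t^2$, with $c_n(t)=0$ if $D_t=0$. Then $c_n(t)\le C\Theta e^{\rho t/2}$. We split $D_t^2$ into cross terms and squares.

*Step 1: cross terms.* Let $\bar D_t\ge D_t$ be the total balance if every atom of $\mathcal N$ were a sale. The $j$-th cumulant of $n\bar D_t$ is at most $n^{-1}\Lambda\int y^j\gamma(y)^{-1}\nu(dy)$. Thus $\mathbb E\bar D_t=O(n^{-2})$ and $\|\bar D_t\|_4=O(n^{-1})$, uniformly in $t$.

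Let $\Gamma=\int_0^\infty e^{-\rho t/2}\sum_{j\ne k}D_t^jD_t^k\,dt$. The second factorial moment formula for $\mathcal N$ gives $\mathbb E\sum_{j\ne k}D_t^jD_t^k\le(\mathbb E\bar D_t)^2$. Hence $\|\Gamma\|_1=O(n^{-4})$, while $\|\Gamma\|_2=O(n^{-2})$. By Hölder's inequality, the cross terms cost at most
$$C\|\Theta\|_8\|\Gamma\|_1^{3/4}\|\Gamma\|_2^{1/4}=O(n^{-7/2}).$$

*Step 2: squares.* Define the random measure $\omega_n(dt)=n^3\sum_k(D_t^k)^2dt$. Sale $k$ contributes the mass
$$\frac{Y_k^4}{8\sigma^2\varepsilon n}\cdot\frac{n^2\gamma(Y_k)}{n^2\gamma(Y_k)+\delta},$$
spread after $T_k$ with mean delay at most $CY_k^2/n^2$. Comparison with $\mathcal N$ shows that $\int e^{-\rho t/4}\omega_n(dt)$ is bounded in $L^2$. In particular $\mathcal L_n=O(n^{-3})$, and Lemma 2.2 applies.

Against a Lipschitz function supported in $[0,T]$, replacing each contribution by a point mass $Y_k^4/(8\sigma^2\varepsilon n)$ at $T_k$ causes an error of at most $Cn^{-3}\sum_{T_k\le T}Y_k^6$. The process $n^{-1}\sum_{T_k\le t}Y_k^4-m_4\int_0^ta_s\,ds$ is a martingale with variance $O(1/n)$. Therefore, vaguely in probability,
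$$\omega_n(dt)\to\omega(dt):=\frac{m_4}{8\sigma^2\varepsilon}\,a(X_t^\infty)\,dt .$$
Since $D$ decreases between sales, (2.2) also gives $\mathbb E\sup_{t\le T}D_t^2\le\mathbb E\sum_{T_k\le T}D_{T_k}^2=O(1/n)$.

Pass to a subsequence along which, almost surely, $\omega_n\to\omega$ and both $X$ and $\hat X$ converge locally uniformly to $X^\infty$. The functions $c_n$ are then uniformly bounded on $[0,T]$. By (2.9), $\limsup_{n\to\infty,\,s\to t}c_n(s)\le\kappa(X_t^\infty)$ for almost every $t$. Apply the portmanteau theorem to the upper semicontinuous envelope of $\sup_{n\ge n_0}c_n$, and let $n_0\to\infty$. This yields
$$\limsup_n\int_0^Te^{-\rho t}c_n\,d\omega_n\le\int_0^Te^{-\rho t}\kappa(X_t^\infty)\,d\omega .$$
The integrals on the left are bounded by $C\Theta\int e^{-\rho t/4}d\omega_n$, which is uniformly integrable. The integrals over $(T,\infty)$ are bounded by $e^{-\rho T/4}$ times the same quantity. Taking expectations and letting $T\to\infty$ proves the lemma. ∎

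**Theorem 3.1.** *Under Assumption 2.1, $\limsup_n n^3\Pi_n^{\rm KL}(\varepsilon)\le\mathcal K/\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Use exponential booking at a level $\varepsilon'<\varepsilon$. For large $n$, Lemma 3.1 bounds the leakage by $\varepsilon$ for all $y\le\sqrt n$. Larger batches may reveal themselves through later arrivals, so we modify the policy on this rare event.

Call the market in which all atoms with $y>\sqrt n$ are deleted the *truncated market*. Let $\zeta$ be the time of the first sale larger than $\sqrt n$. From $\zeta$ on, the platform ignores the real market, including that sale. It uses $U$ to simulate a continuation of the truncated market and posts the prices of the simulation.

If $\zeta<t$, inserting a sale at $t$ does not affect the prices. Otherwise, given the past, the strong Markov property of $(W,\mathcal N)$ shows that the prices have their law in the truncated market. The sale is inserted in that market if $y\le\sqrt n$ and omitted if $y>\sqrt n$. The proof of Lemma 3.1 applies unchanged to the truncated market. Averaging over the past given $X_{t-}$ shows that the modified policy is $\varepsilon$-KL-private for large $n$.

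The two policies agree before $\zeta$, and the simulated stock obeys the same moment bounds as the real one. By Lemma 2.3 and the Cauchy–Schwarz inequality, the additional loss is at most
$$C\|e^{-\rho\zeta/2}\|_2\le C\big(n\,\nu((\sqrt n,\infty))\big)^{1/2}=o(n^{-3}).$$
Apply Lemma 3.2 and let $\varepsilon'\uparrow\varepsilon$. ∎

## 4 Lower Bound and Optimality Result

We now consider arbitrary policies with $\mathcal L_n\to0$. At a typical time, their prices must follow the stock closely. Just after a sale, privacy requires the prices to look almost as they do at a typical time. We turn this conflict into a lower bound.

Call $(I,\kappa_I,a_I)$ *admissible* if $I$ is a nondegenerate compact interval, $\kappa_I>0$, $0<a_I<\min_Ia$, and for large $n$ there are bounded Borel functions $\chi_n$ with
$$G_n(x,p,q)\ge\kappa_I(x-\chi_n(p,q))^2\quad\text{on }I\times\mathbb R_+^2 .$$
Fix such a triple and put
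$$\check X_t=\chi_n(p_t,q_t),\qquad\mathcal E_n(I)=\mathbb E\int_0^\infty e^{-\rho t}\mathbf 1_I(X_t)(\check X_t-X_t)^2dt\le\mathcal L_n/\kappa_I .$$

Take window lengths $\ell_n=O(1/n)$, and let $A_t=\{X_{t-}\in I\}$. Let $B_t\subset A_t$ be the event that, in addition, $a_t\ge a_I$, no sale occurs in $(t,t+\ell_n]$, and $X$ stays in $I$ on $[t,t+\ell_n]$. Define
$$S_t=\mathbf 1_{B_t}\int_t^{t+\ell_n}(\check X_s-X_s)^2ds .$$
Fubini's theorem gives
$$\int_0^\infty e^{-\rho t}\,\mathbb E[S_t]\,dt\le e^{\rho\ell_n}\ell_n\,\mathcal E_n(I). \tag{4.1}$$
The windows $(T_k,T_k+\ell_n]$ for which $B_{T_k}$ holds are disjoint. Hence (2.2) gives
$$na_I\int_0^\infty\!\!\int e^{-\rho t}\,\mathbb E^{t,y}[S_t]\,\nu(dy)\,dt\le e^{\rho\ell_n}\,\mathcal E_n(I). \tag{4.2}$$

By Lemma 2.2, we may pass to a subsequence along which $a_t\to a(X_t^\infty)$ in probability for almost every $t$. For such $t>0$ and every $y$,
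$$\mathbb P(A_t)\to\varpi_t:=\mathbb P(X_t^\infty\in I)>0,\qquad\max\big\{\mathbb P(A_t\setminus B_t),\,\mathbb P^{t,y}(A_t\setminus B_t)\big\}\le\Lambda n\ell_n\varpi_t+o(1). \tag{4.3}$$
Indeed, an atom of $\mathcal N$ falls in the window with probability at most $\Lambda n\ell_n$, independently of $A_t$. If none does, $X$ moves from $X_{t-}$ by $o(1)$ in probability, and $X_t^\infty\notin\partial I$ almost surely.

Finally, for bounded $\psi$ we have $\int\psi\,dQ\le{\rm KL}(Q\|P)+\int(e^\psi-1)\,dP$. So if the policy is $\varepsilon$-KL-private and $\psi$ is a bounded function of $X_{t-}$ and the observed path, then
$$\mathbb E^{t,y}[\mathbf 1_{A_t}\psi]\le\mathbb E\big[\mathbf 1_{A_t}(\varepsilon+e^\psi-1)\big]. \tag{4.4}$$

**Lemma 4.1.** *For any sequence of $\varepsilon$-KL-private policies with $\mathcal L_n=O(n^{-3})$ and any admissible triple,*
$$\liminf_n n^3\mathcal E_n(I)\ge\frac{m_4\,a_I}{8\sigma^2\varepsilon}\int_0^\infty e^{-\rho t}\,\mathbb P(X_t^\infty\in I)\,dt .$$

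*Proof.* Work along a subsequence realizing the lower limit, and take $\ell_n=n^{-3/2}$. By (4.1), $\int e^{-\rho t}\mathbb E[n^4S_t]\,dt=O(n^{-1/2})$. After passing to a further subsequence, for almost every $t$ we have both (4.3) and $\mathbb E[n^4S_t]\to0$. Fix such a $t$ and a point $y>0$ in the support of $\nu$.

*Step 1: the test.* For $0\le r\le\sqrt n$, put
$$\beta_r=n(W_{t+r/n^2}-W_t),\qquad \xi(r)=n(\check X-X)_{t+r/n^2}.$$
Then $\beta$ is a standard Brownian motion independent of $A_t$, and $\mathbf 1_{B_t}\|\xi\|^2=n^4S_t$, where $\|\cdot\|$ is the $L^2(dr)$ norm. On $B_t$, under $\mathbb P^{t,y}$,
$$n(X_{t+r/n^2}-X_{t-})=y+\sigma\beta_r+O(r/n).$$
For $f\in C^1_c([0,\infty))$, the observer can compute
$$\psi=-\frac1{\sigma^2}\int_0^\infty f'(r)\,n\big(\check X_{t+r/n^2}-X_{t-}\big)\,dr-\frac{\|f\|^2}{2\sigma^2}.$$
Integration by parts shows that on $B_t$, under $\mathbb P^{t,y}$ and for large $n$,
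$$\psi=\psi_0+\frac{yf(0)-\langle f',\xi\rangle}{\sigma^2}+O(1/n),\qquad\psi_0:=\frac1\sigma\int f\,d\beta-\frac{\|f\|^2}{2\sigma^2}. \tag{4.5}$$
Under $\mathbb P$, the same identity holds with $y=0$. The variable $\psi_0$ is Gaussian with $\mathbb Ee^{\psi_0}=1$, and its law does not depend on $n$.

*Step 2: the cost of one sale.* Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$, and apply (4.4) to $[\psi]_M$. Under $\mathbb P$ we have $\mathbf 1_{B_t}\|\xi\|\to0$ in probability. So the right side of (4.4) converges to $\varpi_t(\varepsilon+\mathbb Ee^{[\psi_0]_M}-1)$.

For the left side, write $\gamma=\gamma(y)$ and use $\langle f',\xi\rangle\le\|f'\|^2/(2\gamma^2)+\gamma^2\|\xi\|^2/2$. Truncation is monotone and 1-Lipschitz, so on $B_t$,
$$[\psi]_M\ge[\psi_0+c]_M-\frac{\gamma^2}{2\sigma^2}\|\xi\|^2-O(1/n),\qquad c:=\frac{yf(0)}{\sigma^2}-\frac{\|f'\|^2}{2\gamma^2\sigma^2}.$$
The event $A_t\setminus B_t$ contributes $o(1)$ by (4.3). Letting $n\to\infty$ and then $M\to\infty$, we obtain
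$$\frac{\gamma^2}{2\sigma^2}\liminf_n\mathbb E^{t,y}[n^4S_t]\ge\varpi_t\Big(\frac{yf(0)}{\sigma^2}-\frac{\|f'\|^2}{2\gamma^2\sigma^2}-\frac{\|f\|^2}{2\sigma^2}-\varepsilon\Big).$$
Let $f$ tend to $\gamma ye^{-\gamma r}$ in the Sobolev space $W^{1,2}(0,\infty)$. The bracket tends to $4\varepsilon-\varepsilon-\varepsilon-\varepsilon=\varepsilon$. Therefore
$$\liminf_n\mathbb E^{t,y}[n^4S_t]\ge\varpi_t\,\frac{y^4}{8\sigma^2\varepsilon}.$$
Insert this in (4.2) and apply Fatou's lemma. ∎

We can now identify the price of privacy.

**Theorem 4.1.** *Under Assumption 2.1, for every $\varepsilon>0$,*
$$\lim_{n\to\infty}n^3\,\Pi_n^{\rm KL}(\varepsilon)=\frac{\mathcal K}{\varepsilon}=\frac{m_4}{8\sigma^2\varepsilon}\,\mathbb E\int_0^\infty e^{-\rho t}\kappa(X_t^\infty)\,a(X_t^\infty)\,dt .$$
*If $\lambda^{\rm dp}$ is constant, then $n^3\Pi_n^{\rm G}(\varepsilon)$ has the same limit, and exponential booking attains it.*

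*Proof.* In view of Theorem 3.1, it suffices to bound from below the loss of $\varepsilon$-KL-private policies along a subsequence with $\mathcal L_n=O(n^{-3})$.

Fix $\eta\in(0,1)$ and a regular point $\bar x$ with $\kappa(\bar x)a(\bar x)>0$. By (2.10) and continuity, every sufficiently small compact interval $I$ centred at $\bar x$ belongs to an admissible triple with
$$\kappa_Ia_I\ge(1-\eta)\operatorname*{ess\,sup}_I\kappa a .$$
By Vitali's covering theorem, countably many disjoint intervals of this kind cover almost all of $\{\kappa a>0\}$. For any finite subfamily and large $n$, (2.7) gives $\mathcal L_n\ge\sum_I\kappa_I\mathcal E_n(I)$. Apply Lemma 4.1 and exhaust the family. Since $X_t^\infty$ has a density, we get $\liminf n^3\mathcal L_n\ge(1-\eta)\mathcal K/\varepsilon$. Now let $\eta\downarrow0$.

The last statement follows from $\Pi_n^{\rm G}\ge\Pi_n^{\rm KL}$ and Lemmas 3.1 and 3.2. ∎

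The rate $n^{-3}$ depends on the secrecy of the noise. Define $\Pi_n^{\rm pub}(\varepsilon)$ in the same way as $\Pi_n^{\rm KL}(\varepsilon)$, but with $W$ appended to the observed price path.

**Theorem 4.2.** *Under Assumption 2.1, if $\mathcal K>0$, then $\liminf_n n^2\,\Pi_n^{\rm pub}(\varepsilon)>0$ for every $\varepsilon>0$.*

*Proof.* Suppose that policies in this class have $\mathcal L_n=o(n^{-2})$ along a subsequence. Since $\mathcal K>0$, an admissible triple exists. Take $\ell_n=\theta/n$ with $\theta>0$. By (4.1) and (4.2), along a further subsequence there is a pair $(t,y)$, with $y$ in the support of $\nu$, for which (4.3) holds and both $\mathbb E[n^3S_t]$ and $\mathbb E^{t,y}[n^3S_t]$ tend to zero.

The observer now knows $X_s^0=e^{-\delta(s-t)}X_{t-}+\sigma\int_t^se^{-\delta(s-r)}dW_r$, and can test the event
$$E=\Big\{\frac n{\ell_n}\int_t^{t+\ell_n}(\check X_s-X_s^0)\,ds>\frac y2\Big\}.$$
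On $B_t$, the average of $n|\check X-X|$ over the window is at most $(n^3S_t/\theta)^{1/2}$. On the same event, $n(X-X^0)$ equals $0$ under $\mathbb P$ and $y+o(1)$ under $\mathbb P^{t,y}$. Thus
$$\mathbb P(E\mid A_t)\le\Lambda\theta+o(1),\qquad\mathbb P^{t,y}(E\mid A_t)\ge1-\Lambda\theta-o(1).$$
Applying (4.4) to $(\varepsilon+1)\mathbf 1_E$ gives $(\varepsilon+1)(1-\Lambda\theta)\le\varepsilon+e^{\varepsilon+1}\Lambda\theta$. This is false for small $\theta$. ∎

## 5 Pure Differential Privacy

In this section $\lambda^{\rm dp}$ is constant and $0<\varepsilon\le1$. Constants $C$ do not depend on $\varepsilon$, whereas constants $C_\varepsilon$ may.

A fixed booking schedule shifts a Gaussian law and so has an unbounded likelihood ratio. We instead let the rate respond to the path $Z$ in (3.1). Put $b=\varepsilon/17$ and $v_k=Y_k/n$. *Feedback booking* is defined by three rules.

1. Batch $k$ is *open* from $T_k$ until its balance reaches zero or until $T_{k+8}$, whichever comes first. A batch with positive balance at $T_{k+8}$ is *dropped*, and its remainder is never booked.
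2. Only the most recent open batch is *served*. All other batches have booking rate zero. An interrupted service later resumes where it stopped.
3. Service proceeds in rounds $j=1,2,\dots$. In round $j$ the rate is $u^k=\sigma^2b^2\,8^{-j}/(4v_k)$. The next round starts when the account
$$L_t^k=\frac1\sigma\int_0^tu_s^k\,dZ_s-\frac1{2\sigma^2}\int_0^t(u_s^k)^2ds$$
has moved by $b\,2^{-j}$, in either direction, from its value at the start of round $j$.

The rates are piecewise constant, so these rules make sense for every continuous path $Z$. Rounds cannot accumulate in finite time, because the ratio of the threshold to the rate grows like $4^j$ and each batch is interrupted only finitely often. Equation (3.1) is therefore solved uniquely from one switch to the next. By construction,
$$|L_t^k|\le b\quad\text{for all }k\text{ and }t,\text{ on every path}. \tag{5.1}$$

**Lemma 5.1.** *Feedback booking is $\varepsilon$-differentially private for every $n\ge1$.*

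*Proof.* Fix $(t,y)$. Condition on $W$ up to $t$ and on all of $\mathcal N$. Since $\lambda^{\rm dp}$ is constant, whether an atom is a sale depends only on the posted price. The sales after $t$ are therefore a non-anticipating function of $Z$, and it is the same function under $\mathbb P$ and $\mathbb P^{t,y}$.

Under each measure, $u$ is a non-anticipating function of $Z$ that is bounded on $[t,T]$. At most one $u^k$ is nonzero at any time. By Girsanov's theorem, the law of $(Z_s-Z_t)_{t\le s\le T}$ has density
$$\exp\sum_k(L_T^k-L_t^k)$$
with respect to Wiener measure. We compare the two exponents on the same path.

The service of a batch depends only on $Z$, on that batch and on later batches. So all batches sold after $t$ have identical accounts in the two exponents. At most eight earlier batches are open at $t$. Their accounts agree at $t$, and by (5.1) each differs by at most $2b$ at $T$. The inserted batch contributes at most $b$.

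The exponents thus differ by at most $17b=\varepsilon$, for every $T$. A monotone class argument extends the resulting inequalities to the whole path. The prices are functions of $Z$, and averaging over the conditioning variables given $X_{t-}$ finishes the proof. ∎

**Lemma 5.2.** *Feedback booking satisfies $\mathcal L_n\le C\varepsilon^{-2}n^{-3}+C_\varepsilon n^{-7/2}$.*

*Proof. Step 1: service times.* Let $\tau_k$ be the total time for which batch $k$ is served. We set $Y_k=\tau_k=0$ if $k\le0$ or $T_k=\infty$. At most $v_k$ is booked in round $j$. Hence this round uses at most $4\cdot8^jv_k^2/(\sigma^2b^2)$ units of service time, and over it
$$\sigma^{-2}\int(u_s^k)^2ds\le b^2\,8^{-j}/4 .$$
We have $dL^k=\sigma^{-1}u^k\,dW+\frac12\sigma^{-2}(u^k)^2dt$. The drift over round $j$ is at most half the threshold $b2^{-j}$. By Doob's inequality, the conditional probability of passing to round $j+1$ is at most
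$$\frac{b^2\,8^{-j}/4}{(b\,2^{-j}/2)^2}=2^{-j}.$$
Given the history up to $T_k$, round $j$ is therefore reached with probability at most $2^{-j(j-1)/2}$. Since $\nu$ has all moments,
$$\|\tau_k\|_r\le C_r\,\varepsilon^{-2}n^{-2}\quad\text{for every }r\ge1. \tag{5.2}$$
Also, $T_k$ is at least the time of the $k$-th atom of $\mathcal N$. For fixed $c>0$ and $r\ge1$, this gives
$$\sum_k\|e^{-cT_k}\|_r\le\sum_k\Big(1+\frac{cr}{n\Lambda}\Big)^{-k/r}\le Cn. \tag{5.3}$$

*Step 2: open batches.* Split $D=D^{\rm op}+D^{\rm dr}$ into the balances of open and dropped batches. Whenever $D^{\rm op}>0$, some batch $k$ is being served, and then $D^{\rm op}\le(Y_{k-7}+\dots+Y_k)/n$. So
$$\int_0^\infty e^{-\rho t/2}(D_t^{\rm op})^2dt\le n^{-2}\sum_ke^{-\rho T_k/2}(Y_{k-7}+\dots+Y_k)^2\,\tau_k .$$
By (5.2), (5.3) and the inequalities of Minkowski and Hölder, the right side has $L^2$ norm at most $C\varepsilon^{-2}n^{-3}$.

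*Step 3: dropped batches.* If batch $k$ is dropped, then one of the batches $k,\dots,k+7$ is served at every time in $(T_k,T_{k+8})$. Thus $T_{k+8}-T_k\le\tau_k+\dots+\tau_{k+7}$. Put $s=n^{-15/8}$. Markov's inequality and (5.2) with $r=56$ give
$$\mathbb P(k\text{ is dropped})\le(8n\Lambda s)^8+\sum_{i=0}^7\mathbb P(\tau_{k+i}>s)\le C_\varepsilon n^{-7}.$$
By Hölder's inequality and (5.3),
$$\Big\|\sup_te^{-\rho t/8}D_t^{\rm dr}\Big\|_3\le\frac1n\sum_k\|e^{-\rho T_k/8}\|_{24}\,\|Y_k\|_{24}\,\mathbb P(k\text{ is dropped})^{1/4}\le C_\varepsilon n^{-7/4}.$$
Insert the two estimates in (3.2), using $\|\Theta\|_2$ for the first and $\|\Theta\|_3$ for the second. ∎

**Theorem 5.1.** *Let Assumption 2.1 hold with $\lambda^{\rm dp}$ constant. There is $C<\infty$, depending only on the model and $x_0$, such that for every $\varepsilon\in(0,1]$,*
$$\frac{2\mathcal K}{\varepsilon^2}\le\liminf_{n\to\infty}n^3\,\Pi_n^{\rm DP}(\varepsilon)\le\limsup_{n\to\infty}n^3\,\Pi_n^{\rm DP}(\varepsilon)\le\frac C{\varepsilon^2}.$$
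*The upper bound is achieved by a policy that does not use the seed $U$.*

*Proof.* The upper bound follows from Lemmas 5.1 and 5.2. The lower bound follows from $\Pi_n^{\rm DP}(\varepsilon)\ge\Pi_n^{\rm KL}(\varepsilon^2/2)$ and Theorem 4.1. ∎

## 6 An Example

Consider the specification used for the numerical study in Bo, Yang and Huang (2026). The valuations are exponential, with $\mu^{\rm dp}(p)=1-e^{-\alpha_1p}$ and $\mu^{\rm c}(q)=1-e^{-\alpha_2q}$. The cost $\Phi$ is quadratic with leading coefficient $\phi_2>0$. The intensities are positive and piecewise linear, with $\lambda^{\rm dp}$ capped, and $g$ is a saturating function bounded away from zero. Let the batches be exponential with mean $m_1$. Assumption 2.1 holds.

Let $p^*=\hat p(V')$ be the limiting acquisition price. We have $\hat q=1/\alpha_2$ and $h''(\hat q)=-\alpha_2/e$. Where $p^*>0$, the first-order condition reads $V'=p^*+(e^{\alpha_1p^*}-1)/\alpha_1$. On that set,
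$$a=\lambda^{\rm dp}\big(1-e^{-\alpha_1p^*}\big),\qquad\kappa=\frac{\lambda^{\rm c}(g')^2}{2e\alpha_2\,g}+\frac{\alpha_1m_1}{2}\lambda^{\rm dp}\big(1+e^{-\alpha_1p^*}\big)\big((p^*)'\big)^2,$$
and $a=0$ elsewhere. Since $m_4=24m_1^4$, Theorem 4.1 gives
$$\Pi_n^{\rm KL}(\varepsilon)=\frac{3m_1^4}{\sigma^2\varepsilon n^3}\,\mathbb E\int_0^\infty e^{-\rho t}(\kappa a)(X_t^\infty)\,dt+o(n^{-3}).$$

The leading constant is positive. Indeed, $F\le C-\phi_2x^2/2$, and $X_t-x_0e^{-\delta t}$ is bounded in $L^2$ uniformly in $n$, $t$, $x_0$ and the policy. Hence $V(x_0)\to-\infty$ as $|x_0|\to\infty$. So $V'$ takes both signs, and there is an interval on which $V'>0$ and $V''\ne0$. On that interval $\kappa a>0$.

The formula shows where privacy is expensive. To leading order, the cost arises only at stock levels where the platform is buying, and it grows with the squared slopes of the two price curves. Large contributors account for a disproportionate share. Doubling a batch multiplies both its squared pricing error and the time needed to hide it by four, so its cost rises sixteenfold. The limiting market depends on $\nu$ only through $m_1$. Exponential batches therefore yield the same limiting profit as equal batches of the same mean, but to leading order they cost exactly 24 times as much to hide.
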